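\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{pro}{\textbf{Proposition}}
\newtheorem{asm}{\textbf{Assumption}}
\newtheorem{rmk}{\textbf{Remark}}
\DeclareMathOperator{\Sch}{Sch}
\DeclareMathOperator{\cond}{cond}

\title{\LARGE \bf Landmark-Inertial SLAM with Intermittent Sightings: Global Exponential Convergence under Persistent Excitation at Constant Cost per Sighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies landmark-inertial Simultaneous Localization and Mapping (SLAM) when static, identified landmarks enter and leave the field of view. Sightings may be continuous or sampled, of position or bearing type, and no landmark has to be revisited. We assume an unbiased gyroscope and a persistent excitation condition that pools all sightings. The noise-free errors of the proposed observer in pose, velocity, gravity and accelerometer bias then converge exponentially, at any prescribed rate and from every initial guess, up to a constant translation and a constant rotation about gravity. With position sightings, so does the error of every landmark seen at least once. The cost of a sighting does not depend on the size of the map. The excitation condition is necessary for any estimator that has the same uniform error bound and does not know the magnitude of gravity. For bounded motions and position sightings, a constant gyroscope bias is also estimated, provided that suitable landmark pairs are briefly but regularly tracked.
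\end{abstract}

\section{Introduction}
A robot exploring an unknown environment has to infer its motion and its surroundings from the same data. In landmark-inertial SLAM, these data come from an Inertial Measurement Unit (IMU) and from a sensor that observes landmarks in the body frame. Such a sensor sees a small and changing part of the map, so a useful observer should tolerate changes of visibility and should not slow down as the map grows.

Sensor-based Kalman filters \cite{Lourenco} give global guarantees, but they propagate a covariance matrix whose size is quadratic in the number $n$ of landmarks. Boughellaba, Berkane and Tayebi \cite{BBT} proposed a constant-gain observer on $SE_{3+n}(3)$ and proved almost global asymptotic stability, for an unbiased IMU and with all landmark positions measured at all times. Under the same assumptions, Saha \textit{et al.} \cite{Saha} removed the auxiliary gravity state and also proved local exponential stability. Intermittent satellite positioning was added in \cite{Saha2}. The observer of \cite{BBT} was extended to bearings in \cite{VIO}, with an almost global result that requires a Riccati equation of order $3n+6$ and uniform observability of all the landmarks. The reduced-order observers of \cite{Abi,Bouazza} estimate velocity and gravity globally exponentially with a state of fixed size, but they rely on bearing derivatives or optical flow and do not estimate the map. In \cite{Abi}, the attitude converges almost globally and the result with IMU biases is local. Yi, Jin and Manchester \cite{Yi} recover the range of a continuously observed feature globally, with a biased accelerometer.

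In this paper, the number of landmarks may be infinite and each may be seen only briefly. For an unbiased gyroscope, we prove global exponential convergence at a prescribed rate under one excitation condition (Theorem~\ref{thm1}), with constants and a cost per sighting that are independent of $n$. The condition holds automatically in the setting of \cite{BBT,Saha}, and it follows from the observability hypothesis of \cite{VIO}. It is necessary for a uniform error bound when the magnitude of gravity is unknown. For position sightings and an unbiased IMU, it is necessary even when that magnitude is known (Theorem~\ref{thm2}). Theorem~\ref{thm3} adds a gyroscope bias, for bounded motions with tracked pairs of landmark positions. A new observer is needed for these results: no choice of constant gains makes the observer of \cite{BBT} converge for all schedules in which two landmarks take turns in view (Proposition~\ref{pro2}).

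Several ingredients are known. The linear model in a gyroscope-propagated frame appears in \cite{Lupton,Martinelli,Yi}. Exponential forgetting is classical \cite{Kreisselmeier,Ticlea}, and its compatibility with sparse information matrices is used for multi-agent estimation in \cite{DeCarli}. Eliminating landmarks by a Schur complement is standard in batch estimation, and is applied to the linear visual-inertial problem in \cite{Evangelidis}. Our design rests on the observation that, under forgetting, the Schur complements of all the landmarks out of view obey one and the same linear equation. Their sum can therefore be propagated exactly as a single small matrix.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $N^\dagger$ for the pseudo-inverse, and $\cond N$ for the condition number. A list of vectors in parentheses denotes their stack. We set $e_3=(0,0,1)$ and $[u]_\times z=u\times z$. For a unit vector $u$, let $\mathcal A(u)\in SO(3)$ be a rotation of smallest angle that takes $u$ to $e_3$, with any fixed choice for $u=-e_3$. Then
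\begin{equation}\label{align}
\|\mathcal A(u)-I\|=\|u-e_3\|.
\end{equation}
For a positive semidefinite $S=\left[\begin{smallmatrix}N&K\\K^\top&D\end{smallmatrix}\right]$ with $N\in\mathbb R^{3\times3}$, the Schur complement $\Sch(S):=D-K^\top N^\dagger K$ satisfies
\begin{equation}\label{schur}
\chi^\top\Sch(S)\chi=\min_{z\in\mathbb R^3}\,(z,\chi)^\top S\,(z,\chi),
\end{equation}
and $z=-N^\dagger K\chi$ is a minimizer. All signals are Borel and locally bounded. A \emph{window} is an interval $(t-T,t]$ with $t\ge T$. In the proofs, $k$ denotes a positive constant that may change from line to line.

\section{Problem Statement}
The attitude $R\in SO(3)$, position $p$ and velocity $v$ of a rigid body, and a finite or countable family of landmarks $p_i$, satisfy
\begin{equation}\label{dyn}
\dot R=R[\omega]_\times,\quad \dot p=v,\quad \dot v=g+Ra,\quad \dot p_i=0,
\end{equation}
where $g=\|g\|e_3\neq0$. The observer will not use $\|g\|$. The IMU provides $\omega_m=\omega+b_\omega$ and $a_m=a+b_a$, with constant biases. A sighting of landmark $i$ provides its label, a matrix $M_i\in\mathbb R^{3\times3}$ and the vector
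\begin{equation}\label{meas}
m_i=M_iy_i+n_i,\qquad y_i=R^\top(p-p_i),
\end{equation}
where $n_i$ is noise. A \emph{position sighting} has $M_i=I$. A measured unit bearing $\beta_i$ gives $M_i=I-\beta_i\beta_i^\top$ and $m_i=0$, in which case $n_i$ is the error transverse to the line of sight.

Visibility is described by locally finite measures $\mu_i$ on $[0,\infty)$, carried by the times at which \eqref{meas} is available. Continuous observation corresponds to Lebesgue measure, and a sample corresponds to an atom whose mass is its weight. Only finitely many landmarks are sighted in any bounded time interval.

As in \cite{BBT}, the errors are $\tilde R=R\hat R^\top$, $\tilde p=p-\tilde R\hat p$, $\tilde v=v-\tilde R\hat v$, $\tilde g=g-\tilde R\hat g$ and $\tilde p_i=p_i-\tilde R\hat p_i$. We also set $\tilde b_a=b_a-\hat b_a$, $\tilde b_\omega=b_\omega-\hat b_\omega$ and
\[
x:=(R^\top\tilde v,\ R^\top\tilde g,\ \tilde b_a).
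\]
Thus $x$ is the error on the body-frame triple $(R^\top v,R^\top g,b_a)$. Translations and rotations about $g$ are unobservable. The objective is therefore $x\to0$, $\tilde R\to R^*$ and $\tilde p,\tilde p_i\to p^*$, for constants $p^*$ and $R^*$ with $R^*g=g$.

For $\delta=(\delta_v,\delta_g,\delta_b)\in\mathbb R^9$ and $s\le t$, define
\[
\psi_R(s,t)\delta:=(s-t)\delta_v+\tfrac{(s-t)^2}{2}\delta_g-\int_s^t(r-s)R(r)\delta_b\,dr .
\]
This is the change of the past position $p(s)$ caused by changing $(v(t),g,b_a)$ by $\delta$, with $p(t)$ and the IMU readings fixed. The part of this change that no displacement of the landmarks can explain is measured by
\[
\mathcal G_t(\delta):=\sum_i\min_{z\in\mathbb R^3}\int_{(t-T,t]}\big\|M_iR^\top\big(z+\psi_R(s,t)\delta\big)\big\|^2d\mu_i(s),
\]
where $M_i$ and $R$ are evaluated at $s$.

\begin{asm}\label{A1}
There exist $T,\kappa>0$ such that $\mathcal G_t(\delta)\ge\kappa\|\delta\|^2$ for all $t\ge T$ and all $\delta$.
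\end{asm}

If the accelerometer is known to be unbiased, $b_a$, $\delta_b$ and the corresponding rows and columns are deleted throughout. The uniform observability required in \cite{VIO} is a lower bound on a Gramian in velocity, gravity and all the landmarks. It implies Assumption~\ref{A1}, because minimizing over the landmark components preserves the bound. The next lemma gives conditions that involve only one landmark per window, which may change from window to window.

\begin{lem}\label{lem1}
Assumption~\ref{A1} holds in each of the following cases, for any $T,\tau,w,\kappa_0>0$.
\begin{enumerate}
\item[i)] The accelerometer is unbiased. Every window contains three sets at mutual distance at least $\tau$, on each of which one same landmark receives position sightings of weight at least $w$.
\item[ii)] The signal $\omega$ is bounded. Every window contains an interval $J$ of length $\tau$ on which the position of one landmark is sighted continuously, and $\int_J\|R(s)u-z\|^2ds\ge\kappa_0$ for all unit $u$ and all $z\in\mathbb R^3$.
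\end{enumerate}
\end{lem}
\begin{proof}
i) Let $f(s)=z+\psi_R(s,t)\delta$, which is a quadratic polynomial, and take one point $s_j$ in each set. In terms of divided differences, $\delta_g=2f[s_1,s_2,s_3]$ and $\delta_v=f[s_1,s_2]-(\frac{s_1+s_2}{2}-t)\delta_g$. Hence $\|\delta\|^2\le k\sum_j\|f(s_j)\|^2$, with $k$ depending only on $T$ and $\tau$. Averaging each $s_j$ over its set gives $\|\delta\|^2\le(k/w)\mathcal G_t(\delta)$.

ii) Otherwise, there is a sequence of windows, intervals $J$, unit vectors $\delta$ and vectors $z$ along which $\int_J\|z+\psi_R\delta\|^2ds\to0$. The vectors $z$ are bounded, and the functions $R$ have a common Lipschitz constant. After shifting the windows to $(0,T]$, all these objects converge along a subsequence, by the Arzel\`a--Ascoli theorem. In the limit, $z+\psi_R\delta=0$ on $J$. Differentiating twice gives $R(s)\delta_b=\delta_g$ on $J$. The inequality involving $\kappa_0$ passes to the limit and forces $\delta_b=0$. Then $\delta_g=\delta_v=0$, which contradicts $\|\delta\|=1$.
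\end{proof}

Case i) applies whenever, in every window, the position of some landmark is sighted for a total time of at least $5\tau$, however fragmented. Indeed, split this time into five consecutive parts of equal measure and keep the first, third and fifth.

\section{Observer Design}
The observer starts at an arbitrary time $t_0\ge0$. Consider first the auxiliary attitude
\begin{equation}\label{Q}
\dot Q=Q[\omega_m-\hat b_\omega]_\times,\qquad Q(t_0)\in SO(3).
\end{equation}
With $U:=QR^\top$ and $\nu:=\omega_m-\hat b_\omega-\omega$, one has $\dot U=Q[\nu]_\times R^\top$, so that
\begin{equation}\label{U}
\|U(t)-U(s)\|\le\int_s^t\|\nu(r)\|\,dr .
\end{equation}
For an unbiased gyroscope we take $\hat b_\omega=0$, and $U$ is constant. Define
\[
\theta=(\theta_v,\theta_g,\theta_b):=(Uv,Ug,b_a),\qquad z_i:=Qy_i,
\]
together with $\chi:=(\theta,1)\in\mathbb R^{10}$ and $\zeta_i:=(z_i,\chi)\in\mathbb R^{13}$. When $\nu=0$, \eqref{dyn} and \eqref{meas} become $\dot\zeta_i=\mathcal F\zeta_i$ and $C_i\zeta_i=-n_i$, where
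\begin{gather*}
F=\begin{bmatrix}[\,0_{3\times3}\ \ I_3\ \ {-Q}\ \ Qa_m\,]\\0_{7\times10}\end{bmatrix},\quad
\mathcal F=\begin{bmatrix}0_{3\times3}&[\,I_3\ \ 0_{3\times7}\,]\\0_{10\times3}&F\end{bmatrix},\\
C_i=[\,M_iQ^\top\ \ 0_{3\times9}\ \ {-m_i}\,].
\end{gather*}
These matrices are known, and $\mathcal F$ is the same for all landmarks. Let $\dot\Lambda=\mathcal F\Lambda$ with $\Lambda(t_0)=I$. The transition matrix has the form
\begin{equation}\label{Phi}
\Phi(s,t):=\Lambda(s)\Lambda(t)^{-1}=\begin{bmatrix}I_3&\Psi(s,t)\\0&\phi(s,t)\end{bmatrix}.
\end{equation}
The first nine columns of $\Psi$ form the matrix $\psi_Q$, defined as $\psi_R$ with $Q$ in place of $R$.

Choose a rate $\rho>0$ and any initial guess $\hat\theta_0$. Set $\Sigma_0=[I\ \ {-\hat\theta_0}]^\top[I\ \ {-\hat\theta_0}]$ and
\begin{align}
S_i(t)&:=\int_{(t_0,t]}e^{-2\rho(t-s)}\Phi(s,t)^\top C_i^\top C_i\,\Phi(s,t)\,d\mu_i(s),\label{Si}\\
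\Sigma(t)&:=e^{-2\rho(t-t_0)}\phi(t_0,t)^\top\Sigma_0\,\phi(t_0,t)+\sum_i\Sch(S_i(t)).\label{Sigma}
\end{align}
Write $\Sigma=\left[\begin{smallmatrix}G&q\\q^\top&*\end{smallmatrix}\right]$ with $G\in\mathbb R^{9\times9}$, and $S_i=\left[\begin{smallmatrix}N_i&K_i\\K_i^\top&*\end{smallmatrix}\right]$ with $N_i\in\mathbb R^{3\times3}$. The first term of \eqref{Sigma} makes $G$ positive definite. We take
\begin{equation}\label{est}
\hat\theta=-G^{-1}q,\qquad \hat z_i=-N_i^\dagger K_i(\hat\theta,1),\qquad \dot\xi=\hat\theta_v,
\end{equation}
with $\xi(t_0)=0$. Note that $\hat\theta(t_0)=\hat\theta_0$, and that the landmarks need no initial guess.

The estimates are aligned with the vertical at the times $t_l=t_0+lh$, $l\ge0$, for any period $h>0$. Let $u_l=\hat\theta_g(t_l)/\|\hat\theta_g(t_l)\|$, with $u_l=e_3$ if $\hat\theta_g(t_l)=0$, and let
\begin{equation}\label{W}
W_l=\mathcal A(W_{l-1}u_l)W_{l-1},\qquad W_{-1}=I .
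\end{equation}
With $W(t)=W_l$ on $[t_l,t_{l+1})$, the outputs are
\begin{equation}\label{out}
\begin{gathered}
\hat R=WQ,\quad \hat p=W\xi,\quad \hat p_i=W(\xi-\hat z_i),\\
\hat v=W\hat\theta_v,\quad \hat g=W\hat\theta_g,\quad \hat b_a=\hat\theta_b .
\end{gathered}
\end{equation}
The jumps in \eqref{W} avoid the topological obstruction that limits the smooth attitude correction of \cite{BBT} to almost global convergence. With $\tilde\theta=\theta-\hat\theta$ and $\tilde z_i=z_i-\hat z_i$, substitution gives
\begin{equation}\label{err}
\begin{gathered}
\tilde R=U^\top W^\top,\qquad \tilde p=p-U^\top\xi,\\
\|x\|=\|\tilde\theta\|,\qquad \|\tilde p-\tilde p_i\|=\|\tilde z_i\|.
\end{gathered}
\end{equation}

Although \eqref{Sigma} involves every landmark ever seen, it can be computed without going through the map.

\begin{lem}\label{lem2}
Suppose that, in bounded time, the sightings consist of finitely many samples and intervals of continuous observation. Then \eqref{Q}--\eqref{out} can be computed exactly with one stored record of fixed size per landmark. The differential equations to be integrated have dimension $O(1+m)$, where $m$ is the number of landmarks under continuous observation. Each sample, each entry into or exit from view, and each query of a landmark estimate costs $O(1)$ arithmetic operations.
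\end{lem}
\begin{proof}
If $\mu_i((s,t])=0$, then \eqref{Si} gives
\begin{equation}\label{restore}
S_i(t)=e^{-2\rho(t-s)}\Phi(s,t)^\top S_i(s)\Phi(s,t).
\end{equation}
The map $z\mapsto z+\Psi(s,t)\chi$ is a bijection of $\mathbb R^3$. Therefore, \eqref{schur} and \eqref{Phi} give
\[
\Sch(S_i(t))=e^{-2\rho(t-s)}\phi(s,t)^\top\Sch(S_i(s))\,\phi(s,t).
\]
Let $\Sigma_o$ be the sum \eqref{Sigma} without the landmarks in view. Since $\partial_t\phi(s,t)=-\phi(s,t)F(t)$, all its terms satisfy the same linear equation. Between events, one thus has
\begin{align*}
\dot\Sigma_o&=-2\rho\Sigma_o-F^\top\Sigma_o-\Sigma_oF,\\
\dot S_i&=-2\rho S_i-\mathcal F^\top S_i-S_i\mathcal F+C_i^\top C_i\quad(i\text{ in view}).
\end{align*}
When landmark $i$ exits at time $s$, store $(s,\Lambda(s),S_i(s))$ and add $\Sch(S_i)$ to $\Sigma_o$. When it enters, recover $S_i$ from \eqref{restore}, or set $S_i=0$ if it is new, and subtract $\Sch(S_i)$ from $\Sigma_o$. A sample of weight $w$ adds $wC_i^\top C_i$ to $S_i$, and is placed between an entry and an exit if $i$ is not already in view. A query uses \eqref{restore}, \eqref{est} and \eqref{out}. All the matrices involved have order at most $13$.
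\end{proof}

We can now state the main result.

\begin{thm}\label{thm1}
Let $b_\omega=\hat b_\omega=0$, let Assumption~\ref{A1} hold, and let $0<\lambda<\rho$. There is a constant $k$, depending only on $\lambda,\rho,h,T,\kappa$ and $\|g\|$, such that the following holds for all $t\ge t_0\ge0$, $Q(t_0)$ and $\hat\theta_0$.
\begin{enumerate}
\item[i)] For any landmark noise,
\begin{multline}\label{ISS}
\|x(t)\|^2\le ke^{-2\rho(t-t_0)}\|x(t_0)\|^2\\
+k\sum_i\int_{(t_0,t]}e^{-2\rho(t-s)}\|n_i(s)\|^2d\mu_i(s).
\end{multline}
\item[ii)] Without noise, there are constants $p^*$ and $R^*\in SO(3)$, with $R^*g=g$, such that
\[
\|\tilde R(t)-R^*\|+\|\tilde p(t)-p^*\|\le k\|x(t_0)\|e^{-\lambda(t-t_0)} .
\]
\item[iii)] Without noise, every landmark for which $N_i(t)$ is invertible satisfies
\[
\|\tilde p_i(t)-p^*\|\le k\sqrt{\cond N_i(t)}\,\|x(t_0)\|e^{-\lambda(t-t_0)} .
\]
\end{enumerate}
\end{thm}
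\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

The matrix in iii) is $N_i=\int e^{-2\rho(t-s)}QM_i^\top M_iQ^\top d\mu_i$. With position sightings, $\cond N_i=1$ as soon as the landmark has received positive weight. The whole map then converges uniformly, including landmarks that are never seen again. With bearings, $N_i$ is invertible once the lines of sight in the inertial frame are not all parallel, up to a set of zero weight. Its condition number stays constant while the landmark is out of view.

If the position of some landmark is always in view and the IMU is unbiased, as in \cite{BBT,Saha}, then Assumption~\ref{A1} holds by Lemma~\ref{lem1}. In that setting, Theorem~\ref{thm1} achieves global exponential convergence with no condition on the motion.

To state the converse, call an \emph{estimator} any map that returns an estimate of $(R^\top v,R^\top g,b_a)$ at time $t$ from $t_0$, a guess of this triple at $t_0$, and the data on $(t_0,t]$. No limit is placed on its memory or computation.

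\begin{thm}\label{thm2}
Let $b_\omega=0$, and fix $\omega$, the $M_i$ and the $\mu_i$. Suppose that an estimator satisfies \eqref{ISS} with fixed $k,\rho>0$, for all $t\ge t_0\ge0$, all guesses, and all motions, maps, noises and values of $b_a$ and $\|g\|>0$. Then Assumption~\ref{A1} holds. For position sightings and an unbiased accelerometer, this remains true if $\|g\|$ is fixed and known.
\end{thm}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{rmk}
The necessity concerns the uniform bound \eqref{ISS}. Noise-free reconstruction needs less, as in \cite{Yi}. With $\Sigma_0=0$, inequality \eqref{key} below gives $\hat\theta=\theta$ for noise-free data whenever $G$ is invertible.
\end{rmk}

We now turn to gyroscope errors, for position sightings and under the following bounds.

\begin{asm}\label{A2}
A constant $\bar c$ bounds $\|\omega\|$, $\|v\|$, $\|a\|$, the range $\|y_i\|$ whenever it is measured, and the total weight $\sum_i\mu_i$ of any interval $(t-T,t]$.
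\end{asm}

A \emph{track} $j$ is an interval $[s_j,s_j+\tau]$, of fixed length $\tau>0$, during which two landmark positions $y_i$ and $y_{i'}$ are measured continuously. Let $d_j=y_i-y_{i'}$. Finitely many tracks are used in bounded time, and the pair may change from one track to the next.

\begin{asm}\label{A3}
There is $\kappa'>0$ such that, for every window and every unit vector $u$, some track contained in the window satisfies $\|d_j(s_j)\times u\|\ge\kappa'$.
\end{asm}

Under Assumption~\ref{A2}, it is enough that every window contain two tracks along two sides $d,d'$ of a triangle, started together, with area bounded below. This follows from $\|d\times d'\|\le\|d\|\|d'\times u\|+\|d'\|\|d\times u\|$.

Since $\dot d_j=[d_j]_\times(\omega_m-b_\omega)$, the bias enters linearly, as in \cite{Lourenco}. The known signals
\[
\Gamma_j(t)=\int_{s_j}^t[d_j]_\times ds,\quad o_j(t)=\int_{s_j}^td_j\times\omega_m\,ds-d_j(t)+d_j(s_j)
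\]
satisfy $o_j=\Gamma_jb_\omega$. We use the least-squares law
\begin{equation}\label{bias}
\dot P=-\rho P+\sum_j\Gamma_j^\top\Gamma_j,\quad
\dot{\hat b}_\omega=P^{-1}\sum_j\Gamma_j^\top(o_j-\Gamma_j\hat b_\omega),
\end{equation}
where $P(t_0)=I$ and the sums run over the active tracks with $s_j\ge t_0$. Each active track adds $O(1)$ states.

\begin{thm}\label{thm3}
Consider noise-free position sightings, Assumptions~\ref{A1}--\ref{A3}, and the observer \eqref{Q}--\eqref{out}, \eqref{bias}. Let $0<\lambda<\rho$. For arbitrary biases and initial guesses, set $E=\|x(t_0)\|+\|\tilde b_\omega(t_0)\|$. There are constants $p^*$ and $R^*\in SO(3)$, with $R^*g=g$, such that for all $t\ge t_0$,
\[
\|\tilde b_\omega\|+\|x\|+\|\tilde R-R^*\|+\|\tilde p-p^*\|\le kEe^{-\lambda(t-t_0)} .
\]
Moreover, if $t_0+T\le s\le t$ and $w:=\mu_i((s-T,s])>0$, then
\[
\|\tilde p_i(t)-p^*\|\le kw^{-1}Ee^{-\lambda(s-t_0)} .
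\]
Here $k$ depends only on $\lambda,\rho,h,\tau,\|g\|$, the constants in the assumptions, and an upper bound on $\|\tilde b_\omega(t_0)\|$.
\end{thm}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

The observer and its rate do not depend on that upper bound. The statement on the map is weaker than in Theorem~\ref{thm1}. A landmark that receives a fixed weight in every window converges exponentially, whereas one that is abandoned may keep an error that is exponentially small in the time of its visit.

Finally, the open-loop integrators $Q$ and $\Lambda$ do not cause IMU noise to accumulate in $x$.

\begin{pro}\label{pro1}
Consider position sightings, Assumptions~\ref{A1} and \ref{A2}, and a noisy accelerometer $a_m=a+b_a+n_a$. Suppose that the total gyroscope error satisfies $\|\nu\|\le\nu_0:=\sqrt\kappa/(2\sqrt{\bar c}\,T^3)$. If $\epsilon$ bounds $\|\nu\|$, $\|n_a\|$ and all the $\|n_i\|$, then \eqref{Q}--\eqref{out} gives
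\[
\|x(t)\|\le k\big(e^{-\rho(t-t_0)}\|x(t_0)\|+\epsilon\big),
\]
where $k$ depends only on $\rho,T,\kappa,\bar c$ and $\|g\|$.
\end{pro}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

\section{EXAMPLES}
This section gives two analytical examples, with position sightings and an unbiased IMU. No numerical simulation is reported.

In the first example, two landmarks take turns in view. Lemma~\ref{lem1} applies to every such schedule, because one of the two is visible during at least half of each window. Compare this with the observer of \cite{BBT}, in which only the innovation of the visible landmark $i$ is kept. With $\varepsilon_j=\tilde p-\tilde p_j$, each coordinate of its error satisfies \cite[Sec.~IV]{BBT}
\begin{equation}\label{cg}
\dot\varepsilon_j=\tilde v-\ell_{ji}\varepsilon_i\ \ (j=1,2),\quad
\dot{\tilde v}=\tilde g-k_i^v\varepsilon_i,\quad \dot{\tilde g}=-k_i^g\varepsilon_i .
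\end{equation}
The polynomial $\pi_i(s)=s^3+\ell_{ii}s^2+k_i^vs+k_i^g$ has to be Hurwitz, since otherwise $(\varepsilon_i,\tilde v,\tilde g)$ already fails to converge when $i$ stays in view.

\begin{pro}\label{pro2}
For any constant gains such that $\pi_1$ and $\pi_2$ are Hurwitz, there is a periodic alternation of the two landmarks under which almost no solution of \eqref{cg} tends to zero. Let $\alpha_i=(\ell_{2i}-\ell_{1i})/k_i^g$. If $\alpha_1\ne\alpha_2$, the alternation can be chosen so that almost all solutions grow exponentially.
\end{pro}
\begin{proof}
The quantity $V_i=\varepsilon_2-\varepsilon_1-\alpha_i\tilde g$ is conserved while $i$ is in view. If $\alpha_1=\alpha_2$, it is conserved at all times, which proves the claim in that case.

Suppose that $\alpha_1\ne\alpha_2$. Let $A_i$ be the matrix of \eqref{cg} in the coordinates $(\varepsilon_1,\varepsilon_2,\tilde v,\tilde g)$, and let $f=(0,1,0,0)$. As $T_1\to\infty$, the matrix $e^{A_1T_1}$ tends to the rank-one map $y\mapsto V_1(y)f$. Hence the monodromy matrix $e^{A_1T_1}e^{A_2T_2}$ tends to a matrix with the eigenvalue
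\[
V_1(e^{A_2T_2}f)=1+(\alpha_2-\alpha_1)\gamma(T_2),
\]
where $\gamma(t)$ is the last entry of $e^{A_2t}f$. The Laplace transform of $\gamma$ is $-k_2^gs/\pi_2(s)$. Thus $\gamma$ is nonzero and has zero integral over $[0,\infty)$, so it takes both signs. Choose $T_2$ such that the eigenvalue exceeds one. For large $T_1$, the spectral radius of the monodromy matrix then exceeds one, and all solutions starting outside a proper subspace grow exponentially.
\end{proof}

For instance, take $\ell_{11}=\ell_{22}=3$, $\ell_{12}=\ell_{21}=2$, $k_i^v=3$ and $k_i^g=1$. With both landmarks in view, the characteristic polynomial is $(s+1)(s^3+5s^2+6s+2)$, so the theorem of \cite{BBT} applies. Under alternation, the eigenvalue above equals $1+T_2(T_2-2)e^{-T_2}$, which exceeds one for every $T_2>2$.

In the second example, the robot explores. Landmark $i=0,1,2,\dots$ is sampled with unit weight at the times $2i+1$ and $2i+2$, and never again. Every window of length $T=5$ contains both samples of two consecutive landmarks, and each of these contributes $\frac12\|\delta_v+(2i+\frac32-t)\delta_g\|^2$ to $\mathcal G_t(\delta)$. These two terms determine $\delta$ with a uniform bound, so Assumption~\ref{A1} holds. Theorem~\ref{thm1} gives exponential convergence of the pose and of the whole growing map, although no two landmarks are ever seen together and none is seen more than twice.

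\section{CONCLUSIONS}
We designed a landmark-inertial SLAM observer for intermittent sightings whose cost per sighting is independent of the map size. With an unbiased gyroscope and under Assumption~\ref{A1}, it converges globally and exponentially at a prescribed rate. This assumption is necessary in the sense of Theorem~\ref{thm2}. For bounded motions, position sightings and regularly tracked landmark pairs, the gyroscope bias is estimated as well.

The analysis assumes correct data association and exact arithmetic. The matrix $\Lambda$ grows polynomially in time, which calls for care in long runs. Under persistent IMU noise we bounded the errors in velocity, gravity and accelerometer bias, but not the drift of the map. Finite-precision implementation and experimental evaluation are left for future work.

\appendices
\section{Proof of Theorem 1}\label{appA}
We begin with two lemmas that hold for any $\nu$. Define the residuals of the true state by
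\[
r_0=[I\ \ {-\hat\theta_0}]\phi(t_0,t)\chi(t),\qquad r_i(s)=C_i(s)\Phi(s,t)\zeta_i(t).
\]

\begin{lem}\label{lem3}
For all $t\ge t_0$,
\begin{multline}\label{key}
\tilde\theta^\top G\tilde\theta\le e^{-2\rho(t-t_0)}\|r_0\|^2\\
+\sum_i\int_{(t_0,t]}e^{-2\rho(t-s)}\|r_i(s)\|^2d\mu_i(s),
\end{multline}
and
\begin{equation}\label{G1}
G(t)\succeq e^{-2\rho(t-t_0)}(1+2(t-t_0))^{-2}I .
\end{equation}
For $t\ge t_0+T$, the quantity $e^{2\rho T}\delta^\top G(t)\delta$ is at least
\begin{equation}\label{G2}
\sum_i\min_z\int_{(t-T,t]}\|M_iQ^\top(z+\psi_Q(s,t)\delta)\|^2d\mu_i(s).
\end{equation}
\end{lem}
\begin{proof}
Let $\hat\chi=(\hat\theta,1)$. Completing the square gives $\chi^\top\Sigma\chi=\hat\chi^\top\Sigma\hat\chi+\tilde\theta^\top G\tilde\theta\ge\tilde\theta^\top G\tilde\theta$. By \eqref{schur}, $\chi^\top\Sch(S_i)\chi\le\zeta_i^\top S_i\zeta_i$. Together with \eqref{Si} and \eqref{Sigma}, this proves \eqref{key}.

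Next, evaluate \eqref{Sigma} on $(\delta,0)$. The leading $9\times9$ block of $\phi(t,t_0)$ maps $\delta$ to $(\delta_v+(t-t_0)\delta_g-\int_{t_0}^tQ\delta_b\,ds,\ \delta_g,\ \delta_b)$, so its norm is at most $1+2(t-t_0)$. The first term of \eqref{Sigma} therefore gives \eqref{G1}. The other terms, restricted to the last window, give \eqref{G2} by \eqref{schur}.
\end{proof}

\begin{lem}\label{lem4}
If $\|\tilde\theta(t)\|+\|\nu(t)\|\le\mathcal Ee^{-\lambda(t-t_0)}$ for all $t\ge t_0$, then $\|\tilde R(t)-R^*\|\le k\mathcal Ee^{-\lambda(t-t_0)}$ for some $R^*\in SO(3)$ with $R^*g=g$. The constant $k$ depends only on $\lambda,h$ and $\|g\|$.
\end{lem}
\begin{proof}
By \eqref{U}, $U$ has a limit $U_\infty$, and $\|U(t)-U_\infty\|\le\mathcal Ee^{-\lambda(t-t_0)}/\lambda$. At time $t_l$ one has $\hat\theta_g=\|\hat\theta_g\|u_l$ and $\theta_g=\|g\|Ue_3$. Hence
\[
\|g\|\,\|u_l-Ue_3\|\le\big|\|\theta_g\|-\|\hat\theta_g\|\big|+\|\hat\theta_g-\theta_g\|\le2\|\tilde\theta(t_l)\| .
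\]
It follows that $\|u_l-U_\infty e_3\|\le k\mathcal Ee^{-\lambda lh}$. By construction, $W_lu_l=e_3$. For $l\ge1$, \eqref{align} then gives
\[
\|W_l-W_{l-1}\|=\|W_{l-1}u_l-e_3\|=\|u_l-u_{l-1}\|\le k\mathcal Ee^{-\lambda lh}.
\]
Thus $W_l$ has a limit $W_\infty$, with $\|W_l-W_\infty\|\le k\mathcal Ee^{-\lambda lh}$ and $W_\infty U_\infty e_3=e_3$. In view of \eqref{err}, $R^*=U_\infty^\top W_\infty^\top$ has the required properties.
\end{proof}

Now let $\nu=0$. Then $U$ is constant, $r_0=\tilde\theta(t_0)$ and $r_i=-n_i$. Since $Q=UR$, expression \eqref{G2} equals $\mathcal G_t(\delta')$, where $\delta'=(U^\top\delta_v,U^\top\delta_g,\delta_b)$. Using \eqref{G1} for $t\le t_0+T$ and Assumption~\ref{A1} afterwards, we obtain
\[
G(t)\succeq e^{-2\rho T}\min\{\kappa,(1+2T)^{-2}\}\,I .
\]
Item i) follows from \eqref{key} and \eqref{err}.

Without noise, i) gives $\|\tilde\theta(t)\|\le k\|x(t_0)\|e^{-\rho(t-t_0)}$. Lemma~\ref{lem4} yields the bound on $\tilde R$. Moreover, $\dot{\tilde p}=U^\top(\theta_v-\hat\theta_v)$ by \eqref{err}, and integration yields the limit $p^*$ and the bound on $\tilde p$. This proves ii).

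By \eqref{schur} and \eqref{est}, $\tilde z_i(t)$ minimizes over $z$ the integral
\begin{equation}\label{mapcost}
\int_{(t_0,t]}e^{-2\rho(t-s)}\big\|r_i-M_iQ^\top\big(z+\psi_Q(s,t)\tilde\theta(t)\big)\big\|^2d\mu_i .
\end{equation}
Here $r_i=0$, so $-M_iQ^\top\tilde z_i$ is an orthogonal projection of $M_iQ^\top\psi_Q\tilde\theta$ in the weighted $L^2$ space. We have $\|\psi_Q(s,t)\|\le(1+t-s)^2$ and $\|M_i\|^2\le\operatorname{tr}(M_i^\top M_i)$. Consequently,
\[
\tilde z_i^\top N_i\tilde z_i\le\operatorname{tr}(N_i)\,(1+t-t_0)^4\|\tilde\theta(t)\|^2 ,
\]
and $\|\tilde z_i\|\le\sqrt{3\cond N_i}\,(1+t-t_0)^2\|\tilde\theta(t)\|$. The polynomial factor is absorbed because $\lambda<\rho$. Item iii) now follows from ii) and \eqref{err}.

\section{Proof of Theorem 2}\label{appB}
Let $k$ and $\rho$ be the constants of the estimator. Choose $T$ such that $ke^{-2\rho T}(1+2T)^2\le\frac12$. Fix $t\ge T$ and set $t_0=t-T$. Run the estimator on a noise-free motion with the exact initial guess. By \eqref{ISS}, its estimate at time $t$ is exact.

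Take $\delta$ with $g+\delta_g\neq0$, and let $c_i$ be the minimizers in $\mathcal G_t(\delta)$. On $[t_0,t]$, define a second motion by $R'=R$ and
\begin{gather*}
p'(s)=p(s)+\psi_R(s,t)\delta,\qquad p_i'=p_i-c_i,\\
g'=g+\delta_g,\qquad b_a'=b_a+\delta_b .
\end{gather*}
Since $\partial_s^2\psi_R\delta=\delta_g-R(s)\delta_b$, one has $\ddot p'=g'+R(a_m-b_a')$. The IMU readings are therefore unchanged. The landmark data are also unchanged if the noise is $n_i'=-M_iR^\top(c_i+\psi_R\delta)$. A constant rotation of the inertial frame brings $g'$ along $e_3$ without affecting any body-frame quantity, so the second motion is admissible.

With the same guess, the estimator returns the same estimate. Its error on the second motion has norm $\|\delta\|$ at time $t$, and at most $(1+2T)\|\delta\|$ at time $t_0$. Hence \eqref{ISS} gives
\[
\|\delta\|^2\le\tfrac12\|\delta\|^2+k\,\mathcal G_t(\delta).
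\]
By homogeneity, this holds for all $\delta$. Assumption~\ref{A1} follows with $\kappa=1/(2k)$.

For position sightings and an unbiased accelerometer, the matrix of the quadratic form $\mathcal G_t$ is $\bar G_t\otimes I_3$, with $\bar G_t\in\mathbb R^{2\times2}$. Given $\sigma=(\sigma_1,\sigma_2)\ne0$, take $\delta=(\sigma_1d,\sigma_2d)$, where $d=-2g/\sigma_2$ if $\sigma_2\ne0$ and $d=e_3$ otherwise. Then $\|g'\|=\|g\|$, so the argument applies even when $\|g\|$ is known. It gives $\sigma^\top\bar G_t\sigma\ge\|\sigma\|^2/(2k)$, which completes the proof.

\section{Proofs of Theorem 3 and Proposition 1}\label{appC}
Throughout this appendix, $M_i=I$. We first establish two facts used in both proofs.

\emph{Lower bound on $G$.} Suppose that $t\ge t_0+T$ and that $\|\nu\|\le\nu_0$ on $(t-T,t]$. Let $\delta'=(U(t)^\top\delta_v,U(t)^\top\delta_g,\delta_b)$. By \eqref{U}, for $s$ in this window,
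\[
\|U(t)^\top\psi_Q(s,t)\delta-\psi_R(s,t)\delta'\|\le T^3\nu_0\|\delta\| .
\]
The square root of \eqref{G2} is the distance, in $\bigoplus_iL^2(\mu_i)$ over the window, from $\psi_Q\delta$ to the functions that are constant on each summand. It is therefore at least $(\sqrt\kappa-\sqrt{\bar c}\,T^3\nu_0)\|\delta\|=\frac12\sqrt\kappa\,\|\delta\|$. Thus
\begin{equation}\label{G3}
G(t)\succeq\tfrac14\kappa e^{-2\rho T}I .
\end{equation}

\emph{Residuals.} Fix $t$. Let $\Delta(s)$ be the first three entries of $\Phi(s,t)\zeta_i(t)$ minus $U(t)(p(s)-p_i)$. Then $\Delta(t)=\dot\Delta(t)=0$ and
\begin{equation}\label{Delta}
\ddot\Delta(s)=(U(s)-U(t))R(s)a(s)+Q(s)n_a(s),
\end{equation}
so $\Delta$ does not depend on $i$. With $D(s):=U(t)-U(s)$, the definitions give
\begin{equation}\label{res}
\begin{aligned}
Q(s)r_i(s)&=\Delta(s)+D(s)R(s)y_i(s)-Q(s)n_i(s),\\
r_0&=\tilde\theta(t_0)+\big(\dot\Delta(t_0)+D(t_0)v(t_0),\ D(t_0)g,\ 0\big).
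\end{aligned}
\end{equation}

\emph{Proof of Proposition~\ref{pro1}.} By \eqref{G1} and \eqref{G3}, $G$ is uniformly positive definite. By \eqref{U}, $\|D(s)\|\le\epsilon(t-s)$. Equations \eqref{Delta} and \eqref{res} and Assumption~\ref{A2} then give $\|r_i(s)\|\le k\epsilon(1+t-s)^3$ and $\|r_0\|\le\|x(t_0)\|+k\epsilon(1+t-t_0)^2$. Insert these bounds in \eqref{key}, and split $(t_0,t]$ into intervals of length at most $T$, each of weight at most $\bar c$. The resulting series converges, which proves the claim.

\emph{Proof of Theorem~\ref{thm3}.} Here $\nu=\tilde b_\omega$, and \eqref{bias} gives $\frac{d}{dt}(P\tilde b_\omega)=-\rho P\tilde b_\omega$. Since $\|\dot d_j\|\le2\bar c^2$, the track provided by Assumption~\ref{A3} for a unit vector $u$ satisfies
\[
\|\Gamma_j(s_j+r)u\|\ge\kappa'r-\bar c^2r^2\ge\kappa'r/2
\]
for $0\le r\le r_*:=\min\{\tau,\kappa'/(2\bar c^2)\}$. It follows that $P(t)\succeq e^{-\rho T}\min\{1,\kappa'^2r_*^3/12\}I$ for all $t\ge t_0$. Hence
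\begin{equation}\label{nu}
\|\nu(t)\|\le k\|\tilde b_\omega(t_0)\|e^{-\rho(t-t_0)} .
\end{equation}
In particular, $\|\nu\|\le\nu_0$ after a delay that is bounded in terms of $\|\tilde b_\omega(t_0)\|$. Using \eqref{G1} until one window after this delay, and \eqref{G3} afterwards, we obtain $G(t)\succeq I/k$ for all $t\ge t_0$.

By \eqref{U} and \eqref{nu}, $\|D(s)\|\le kEe^{-\rho(s-t_0)}$. Integrating \eqref{Delta} backward from $t$ gives the same bound for $\dot\Delta(s)$ and $\Delta(s)$, uniformly in $t$. Then \eqref{res} gives
\begin{equation}\label{res2}
\|r_i(s)\|\le kEe^{-\rho(s-t_0)},\qquad\|r_0\|\le kE .
\end{equation}
The total weight of $(t_0,t]$ is at most $k(1+t-t_0)$, so \eqref{key} yields
\[
\|\tilde\theta(t)\|\le kE\sqrt{1+t-t_0}\;e^{-\rho(t-t_0)} .
\]
This proves the bound on $x$, and Lemma~\ref{lem4} gives the bound on $\tilde R$. Next,
\[
\dot{\tilde p}=U^\top(\theta_v-\hat\theta_v)-\dot U^\top\xi,\qquad\|\xi(t)\|\le(\bar c+kE)(t-t_0).
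\]
Since $k$ may depend on a bound on $\|\tilde b_\omega(t_0)\|$, \eqref{nu} gives $\|\dot{\tilde p}\|\le kE(1+t-t_0)e^{-\rho(t-t_0)}$. Integration gives $p^*$ and the bound on $\tilde p$.

Finally, by \eqref{mapcost}, $\tilde z_i(t)$ is the mean of $Q(r)r_i(r)-\psi_Q(r,t)\tilde\theta(t)$ over $r\in(t_0,t]$, with respect to the weight $e^{2\rho r}d\mu_i(r)$. The norm of this function is at most $kEe^{-\lambda(r-t_0)}$, by \eqref{res2}, the bound on $\tilde\theta$, and the boundedness of $(1+t-r)^2e^{-\lambda(t-r)}$. The times $r>s$ contribute at most $kEe^{-\lambda(s-t_0)}$ to the mean. The total weight is at least $we^{2\rho(s-T)}$, so the times $r\le s$ contribute at most
\[
\frac{kE\,\bar c\,e^{2\rho T}}{w}\,e^{-\lambda(s-t_0)}\sum_{l\ge0}e^{-(2\rho-\lambda)lT}.
\]
Since $w\le\bar c$, the bound on $\tilde p_i$ follows from \eqref{err} and the bound on $\tilde p$.

\end{document}
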